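\documentclass{elsart}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}
\begin{frontmatter}

\title{The sharp gap between linear and nonlinear output feedback under two-sided worst-case CVaR constraints with known noise covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When only the mean and covariance of the noise are known, stochastic predictive controllers usually combine a linear observer, an affine feedback and Chebyshev--Cantelli constraint tightening. We determine how much this structure can lose with respect to arbitrary nonlinear output feedback. The comparison is made for two-sided worst-case conditional value-at-risk (CVaR) constraints at a common level $p\le1/3$, which for affine regulators are exactly the Cantelli constraints. The worst case is over all noise laws with the given first two moments, including dependent ones.

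Suppose that, under the usual LQG assumptions, some policy meets the constraints asymptotically with a given worst-case average quadratic cost. We prove that a Kalman predictor with a constant gain meets them, at no greater cost, once the bounds are enlarged by the factor $\gamma(p)=\sqrt{p+4(1-p)/\pi}<1.129$. This factor does not depend on the plant, its dimension or the number of constraints, and it is the best possible for every such $p$. Moreover, the best linear margin is given by a semidefinite program, whereas approximating the best nonlinear margin within any constant factor below $\gamma(p)$ is NP-hard. Bounds are also given for transients and, without the cost guarantee, for other coherent risk measures.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Many stochastic Model Predictive Control (MPC) algorithms replace probabilistic constraints with deterministic conditions on means and covariances. The output-feedback scheme of Farina, Giulioni, Magni and Scattolini \cite{FGMS} is a representative example. It uses a linear observer and an affine control law and, when the noise distribution is unknown, it tightens each constraint by $\sqrt{(1-p)/p}$ standard deviations, where $p$ is the admitted violation probability. The scheme can be set up only if some pair of gains makes the stationary variances small enough. If no such pair exists, the designer does not know whether the specification is impossible or whether a nonlinear filter and a nonlinear control law would meet it.

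The optimality of affine policies has been studied along two lines. The first concerns quadratic costs without constraints. Here affine output feedback is optimal for broad families of ambiguity sets \cite{TIKK,NKLF}. The second concerns constrained problems. Exact results are available for scalar systems with bounded disturbances \cite{BIP} and for decomposable models with affine rewards \cite{MP}. In general two-stage robust problems, on the other hand, the loss of affine policies can grow like the square root of the dimension \cite{BG}.

The work closest to our setting is that of Van Parys, Kuhn, Goulart and Morari \cite{VKGM}. They design linear controllers under worst-case chance and conditional value-at-risk (CVaR) constraints with two known moments. As observed in \cite{TIKK}, in constrained problems of this kind the affine structure is commonly adopted for tractability, without a proof of optimality. We know of no published dimension-free bound on the resulting loss.

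This paper finds the worst-case loss exactly for two-sided CVaR constraints at a common level $p\le1/3$, with the noise ranging over all laws having the prescribed first two moments. In steady state, and for the same bound on the worst-case quadratic cost, a Kalman predictor with a constant gain needs bounds at most
\begin{equation}\label{eq:gamma}
\gamma(p)=\sqrt{p+\frac4\pi(1-p)}<\frac2{\sqrt\pi}<1.129
\end{equation}
times as wide as those needed by any causal policy. The constant is sharp for each $p$. It is also a computational threshold: estimating the best nonlinear margin within a smaller constant factor is NP-hard.

The upper bound is obtained by statistical linearization \cite{Booton} at a suitably inflated noise level, with a Gaussian projection argument in the spirit of \cite{Rietz}. The hardness proof builds on that of the little Grothendieck problem by Bri\"et, Regev and Saket \cite{BRS}. An additional obstacle arises here because the noise covariance is part of the input. The reduction must therefore compute the second moments of a random solution of a hard problem without solving it. We do this with a small gadget inspired by zero-knowledge proofs \cite{DFKNS}.

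Section~\ref{sec:problem} defines the policies and the constraints. Section~\ref{sec:main} states the comparison theorems, and Section~\ref{sec:impl} deals with computation. Section~\ref{sec:ex} contains a scalar example and the plants that make the bound sharp. Section~\ref{sec:concl} concludes. The proofs are collected in the Appendix.

\textbf{Notation}. The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$. We write $\preceq$ for the semidefinite order, $M^\dagger$ for the pseudoinverse, $\sd$ for the standard deviation, and $z^+=\max\{z,0\}$. We set $f(q)=\sqrt{(1-q)/q}$, and abbreviate $f=f(p)$ and $\gamma=\gamma(p)$.

\section{Problem statement}\label{sec:problem}

\subsection{Stochastic system and control policies}

The plant is
\begin{equation}\label{eq:model}
x_{t+1}=Ax_t+Bu_t+Fw_t,\qquad y_t=Cx_t+v_t,\qquad t\ge0,
\end{equation}
with
\[
x_0=\bar x_0+P_0^{1/2}\xi^x,\qquad w_t=W^{1/2}\xi^w_t,\qquad v_t=V^{1/2}\xi^v_t .
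\]
The law of the sequence $\xi=(\xi^x,\xi^w_0,\xi^v_0,\xi^w_1,\dots)$ is unknown. It belongs to the set $\cP$ of all laws with zero mean and identity covariance. Thus the noises are white and mutually uncorrelated, but not necessarily independent. This is all the information that Cantelli tightening uses.

Throughout the paper $p\in(0,1/3]$, $P_0\succeq0$, $W\succeq0$ and $V\succ0$. The pairs $(A,B)$ and $(A,FW^{1/2})$ are stabilizable, and $(A,C)$ is detectable.

A \emph{policy} $\mu$ selects $u_t$ as a Borel function of $y_0,\dots,y_{t-1}$ and, possibly, of a random seed independent of $\xi$. We only require that $\sup_{\PP\in\cP}\E_\PP|u_t|^2<\infty$ for each $t$. A \emph{signal} is a scalar $z=b^Tx_t+c^Tu_t$, for some $b$, $c$ and $t$. Its value under $\mu$ is denoted by $z^\mu$, or by $z^\mu(\xi)$ with the seed left implicit.

\subsection{Regulator structure}

We reserve the word \emph{regulator} for policies with the structure used in \cite{FGMS},
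\begin{equation}\label{eq:reg}
\begin{aligned}
\hat x_{t+1}&=A\hat x_t+Bu_t+L_t(y_t-C\hat x_t),&\hat x_0&=\bar x_0,\\
u_t&=\bar u_t-K_t(\hat x_t-\bar x_t),&\bar x_{t+1}&=A\bar x_t+B\bar u_t .
\end{aligned}
\end{equation}
Here $\bar u_t$ and $K_t$ are deterministic, and $L_t$ is the gain of the Kalman predictor. Let $P_t$ be its error covariance and let $N_t=L_t(CP_tC^T+V)L_t^T$. Under our assumptions $(P_t,L_t,N_t)$ converges to a limit $(\bar P,\bar L,\bar N)$, and $A-\bar LC$ is Schur stable.

A \emph{stationary regulator} uses the constant observer gain $\bar L$ and the law $u_t=-\bar K\hat x_t$, with $A-B\bar K$ Schur stable.

\subsection{Probabilistic and risk constraints}

The worst-case CVaR \cite{RU,VKGM} of a signal, and the half-width of its risk band, are
\begin{equation}\label{eq:risk}
\cR_p(z)=\sup_{\PP\in\cP}\ \inf_{\beta\in\mathbb R}\Big\{\beta+\frac1p\E_\PP(z-\beta)^+\Big\},
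\qquad
\Delta_p(z)=\frac{\cR_p(z)+\cR_p(-z)}2 .
\end{equation}
We study two-sided constraints
\begin{equation}\label{eq:constr}
\cR_p(z)\le z^{max},\qquad \cR_p(-z)\le z^{max}.
\end{equation}
They imply the chance constraints
\begin{equation}\label{eq:chance}
\PP\{z>z^{max}\}\le p,\qquad \PP\{-z>z^{max}\}\le p\qquad\text{for all }\PP\in\cP .
\end{equation}
For regulators the two specifications coincide, by the following known result; see, e.g., \cite{ZKR}.

\begin{proposition}\label{prop:cantelli}
If $z$ is affine in $\xi$, then $\cR_p(z)=\E z+f\,\sd(z)$. Moreover, $\cR_p(z)\le z^{max}$ if and only if $\PP\{z>z^{max}\}\le p$ for all $\PP\in\cP$.
\end{proposition}

For nonlinear policies, \eqref{eq:constr} holds whenever \eqref{eq:chance} is established through Markov's inequality with a convex function \cite{NS}. Indeed, let $\varphi\ge0$ be convex, with $\varphi\ge1$ on $[z^{max},\infty)$ and $\E\varphi(z)\le p$. Then $\varphi(z)\ge(1+k(z-z^{max}))^+$ for some $k>0$, and one can take $\beta=z^{max}-1/k$ in \eqref{eq:risk}.

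\section{Comparison with arbitrary policies: main results}\label{sec:main}

\subsection{Time-varying regulators}

One regulator imitates a given policy on all signals and at all times.

\begin{theorem}\label{thm:tv}
Let $p\in(0,1/3]$. There is a law $\PP_0\in\cP$ with the following property. For every policy $\mu$ there is a regulator $\nu$ of the form \eqref{eq:reg} such that, for every signal $z$,
\begin{gather}
\Delta_p(z^\nu)=f\,\sd(z^\nu)\le\gamma(p)\,\Delta_p(z^\mu),\label{eq:width}\\
\E z^\nu=\E_{\PP_0}z^\mu,\qquad \E(z^\nu)^2\le\E_{\PP_0}(z^\mu)^2 .\label{eq:moments}
\end{gather}
\end{theorem}

Fix weights $Q\succ0$ and $R\succ0$, and define the worst-case cost
\[
J_T(\mu)=\sup_{\PP\in\cP}\ \frac1T\sum_{t=0}^{T-1}\E_\PP\{x_t^TQx_t+u_t^TRu_t\}.
\]

\begin{corollary}\label{cor:tv}
Suppose that $\mu$ satisfies a family of constraints \eqref{eq:constr}. Then some regulator $\nu$ satisfies them with the bounds multiplied by $1+\gamma(p)$, and $J_T(\nu)\le J_T(\mu)$ for all $T$. If $\bar x_0=0$, the factor $\gamma(p)$ suffices.
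\end{corollary}

To see this, note that CVaR dominates the mean, so that $|\E z^\nu|\le z^{max}$, and that the cost is a sum of squared signals. If $\bar x_0=0$, setting $\bar u_t=0$ removes the means and leaves the variances unchanged.

\subsection{Stationary regulators}

Consider finitely many constrained variables $z_{j,t}=b_j^Tx_t+c_j^Tu_t$, with bounds $z_j^{max}>0$, and a cost budget $\bar J<\infty$. The asymptotic margin and the average cost of a policy are
\[
\lambda(\mu)=\max_{j,\pm}\ \limsup_{t\to\infty}\frac{\cR_p(\pm z^\mu_{j,t})}{z_j^{max}},
\qquad
J(\mu)=\limsup_{T\to\infty}J_T(\mu).
\]
Let $\lambda^*$ be the infimum of $\lambda(\mu)$ over all policies with $J(\mu)\le\bar J$. Let $\lambda_{lin}$ be the same infimum over stationary regulators. An infimum over the empty set is $+\infty$.

\begin{theorem}\label{thm:main}
Let $p\in(0,1/3]$. For every plant satisfying the assumptions of Section~\ref{sec:problem}, and every choice of constraints, positive definite weights and budget,
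\begin{equation}\label{eq:main}
\lambda^*\le\lambda_{lin}\le\gamma(p)\,\lambda^* .
\end{equation}
For no such $p$ can $\gamma(p)$ be replaced by a smaller constant.
\end{theorem}

This answers the question raised in the Introduction. If $\lambda_{lin}<1$, there are gains for which the stationary tightened constraints hold on a neighborhood of the origin, as needed for the terminal set of \cite{FGMS}. If $\lambda_{lin}>\gamma(p)$, no controller meets \eqref{eq:constr} asymptotically within the budget. Only the interval $1\le\lambda_{lin}\le\gamma(p)$ is left undecided.

Three limits of the statement should be noted.
\begin{itemize}
\item[-] It compares widths of two-sided bands. It gives no guarantee for a variable constrained on one side only.
\item[-] The worst-case laws used in the proof are dependent over time. Nothing is claimed about policies that need only work for independent noise samples.
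\item[-] It concerns the regulator structure, and not the online resetting of $\bar x_t$ used in \cite{FGMS}.
\end{itemize}

\subsection{Other specifications}

The margin bound is not specific to CVaR. Let $\mathcal D$ be a family of laws of nonnegative random variables with unit mean, and suppose that the supremum $\kappa$ of their standard deviations is positive and finite. Define
\[
\rho(z)=\sup\E\{Dz\},
\]
where the supremum is over all $\PP\in\cP$ and all couplings with a variable $D$ whose law is in $\mathcal D$. By the standard dual representation, this covers the worst-case version of every finite law-invariant coherent risk measure on $L^2$, apart from the mean. For affine signals $\rho(z)=\E z+\kappa\,\sd(z)$; see \cite{Li}.

\begin{proposition}\label{prop:coherent}
For every policy $\mu$ and every $\varepsilon>0$ there is a regulator $\nu$ such that, for every signal,
\[
\rho(z^\nu)+\rho(-z^\nu)\le\Big(\frac2{\sqrt\pi}+\varepsilon\Big)\big(\rho(z^\mu)+\rho(-z^\mu)\big).
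\]
\end{proposition}

The chance constraints \eqref{eq:chance} alone do not limit the size of violations. For deterministic policies, however, a large gain over all regulators requires a second moment that is exponential in the square of the gain.

\begin{proposition}\label{prop:chance}
Let $\mu$ be a policy without random seed, and let $M\ge1$. There is a regulator $\nu$ such that
\[
f\,\sd(z^\nu)\le4\sqrt{\ln(10M)}\;z^{max}
\]
for every signal and bound such that $z^\mu$ satisfies \eqref{eq:chance} and $f^2\sup_{\PP\in\cP}\E_\PP(z^\mu)^2\le(Mz^{max})^2$.
\end{proposition}

\section{Implementation issues}\label{sec:impl}

\subsection{Computation of the best stationary regulator}

The linear design has the usual covariance formulation; compare \cite{Gattami,VKGM}. Its variables are a scalar $\tau$ and the covariance matrix $Z$ of $(\hat x,u)$, whose upper left block is denoted by $X$. The program is to minimize $\tau$ subject to
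\begin{subequations}\label{eq:sdp}
\begin{align}
&Z\succeq0,\qquad X=[A\ \ B]\,Z\,[A\ \ B]^T+\bar N,\label{eq:sdpa}\\
&\tr(Q\bar P)+\tr(\diag(Q,R)Z)\le\bar J,\\
&f^2\big(b_j^T\bar Pb_j+[b_j^T\ \ c_j^T]\,Z\,[b_j^T\ \ c_j^T]^T\big)\le\tau\,(z_j^{max})^2\quad\text{for all }j.
\end{align}
\end{subequations}

\begin{lemma}\label{lem:sdp}
Every feasible pair $(\tau,Z)$ yields a stationary regulator with $\lambda\le\sqrt\tau$ and $J\le\bar J$. The optimal value of \eqref{eq:sdp} is $\lambda_{lin}^2$.
\end{lemma}

\subsection{Hardness of any better guarantee}

One semidefinite program thus estimates $\lambda^*$ within the factor $\gamma(p)$, and provides a controller attaining the estimate. One might hope that a richer tractable parametrization would guarantee a better constant. This is impossible unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{thm:hard}
Fix $p\in(0,1/3]$ and $1\le\gamma'<\gamma(p)$. Given rational problem data, it is NP-hard to compute a number $\hat\lambda$ with $\lambda^*\le\hat\lambda\le\gamma'\lambda^*$. This holds even if $A$ is nilpotent and the constrained variables are the components of the input.
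\end{theorem}

In the reduction, small values of $\lambda^*$ correspond to graphs that are not 3-colorable. Hence, unless $\mathrm{NP}=\mathrm{coNP}$, no system of polynomial-size, efficiently checkable certificates can prove upper bounds on $\lambda^*$ that are always within $\gamma'$ of the truth. The theorem is about guaranteed margins. It does not prevent a nonlinear controller from doing better on a particular plant.

\section{Examples}\label{sec:ex}

\subsection{A scalar example}

Let $A=B=C=F=1$, $W=1$, $V=2$ and $p=0.1$. Then $\bar P=2$, $\bar N=1$, $f=3$ and $\gamma\simeq1.1162$. A gain $\bar K\in(0,2)$ gives the input variance $U=\bar K/(2-\bar K)$ and the state variance $2+(1+U)^2/(4U)$. The latter is decreasing for $U\in(0,1)$.

With $u^{max}=1$ we need $U\le1/9$, so the best stationary regulator attains $x^{max}=\sqrt{43}\simeq6.56$. Applying Theorem~\ref{thm:main}, which allows $U\le\gamma^2/9$, shows that no policy of finite average cost attains $x^{max}\le5.59$ with $u^{max}=1$.

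\subsection{Plants on which the bound is approached}\label{sec:block}

The extremal plants must reject a measured disturbance with many redundant actuators. Split a vector $d$ into blocks $d_i\in\mathbb R^{n_i}$, $i=1,\dots,n_b$, with $n_i\le\Lambda$. Set $\langle d,d'\rangle=n_b^{-1}\sum_id_i^Td_i'$, and let $\|\cdot\|$ be the associated norm.

A \emph{block model} consists of a rational subspace $\cH$ and a rational matrix $W\succeq0$ with range in $\cH$, whose diagonal blocks $W_{ii}$ are diagonal matrices of unit trace. It is called:
\begin{itemize}
\item[-] \emph{integral}, if $W=\E\{dd^T\}$ for a random vector $d$ each of whose blocks is a standard basis vector;
\item[-] \emph{$\delta$-flat}, if every $\zeta\in\cH$ with $\|\zeta\|\le1$ satisfies
\begin{equation}\label{eq:flat}
\frac1{n_b}\sum_i|\zeta_i|\,\mathbf 1\{|\zeta_i|_\infty>\delta|\zeta_i|\}\le\delta .
\end{equation}
\end{itemize}

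The associated plant has one input $u_{i,\chi}$ for each block $i$ and each $\chi\in\{\pm1\}^{n_i}$. With $\E_\chi$ denoting the uniform average, define
\[
(\Theta u)_i=\E_\chi\{u_{i,\chi}\,\chi\},\qquad \|u\|^2=n_b^{-1}\sum_i\E_\chi u_{i,\chi}^2 .
\]
Let $\Pi$ be the orthogonal projector onto $\cH$, and fix a rational $\varepsilon\in(0,1)$. The dynamics are
\begin{equation}\label{eq:plant}
x^a_{t+1}=w_t,\qquad x^b_{t+1}=x^a_t,\qquad x^c_{t+1}=x^b_t-\Pi\Theta u_t,\qquad y_t=x^a_t+v_t,
\end{equation}
with $x_0=0$ and noise covariances $W$ and $V=(\varepsilon^2/\Lambda)I$. The constrained variables are the inputs, with unit bounds. The stage cost is
\[
\|x^c\|^2+\varepsilon^2\big(\|x^a\|^2+\|x^b\|^2+\|u\|^2\big),
\]
and $\bar J=(k_p\varepsilon)^2$ with $k_p=\lceil f\rceil+6$. The matrix $A$ is nilpotent, so all our assumptions hold.

\begin{lemma}\label{lem:plant}
There is $\delta>0$, depending only on $\varepsilon$, such that the following hold for every block model.\\
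I) $\lambda_{lin}\ge f(1-k_p\varepsilon)$.\\
II) If the model is integral, then $\lambda^*\ge f(1-k_p\varepsilon)$.\\
III) If the model is $\delta$-flat, then $\lambda^*\le(1+\varepsilon^2/2)f/\gamma$.
\end{lemma}

Flat models are easy to exhibit. Let $\Lambda\ge3\delta^{-5}$ be a power of $4$, and let $O$ be an orthogonal matrix with entries $\pm\Lambda^{-1/2}$. Index the blocks by $\sigma\in\{\pm1\}^\Lambda$. Let $\cH$ consist of the vectors with blocks
\begin{equation}\label{eq:hadamard}
d_\sigma=O\,\diag(\sigma)\,a,\qquad a\in\mathbb R^\Lambda,
\end{equation}
and let $W$ be the covariance of $d$ when $a$ has covariance $I/\Lambda$. Then $W_{\sigma\sigma}=I/\Lambda$ and $|d_\sigma|=\|d\|=|a|$.

For uniform $\sigma$, each entry of $d_\sigma$ has fourth moment at most $3|a|^4/\Lambda^2$. The fraction of blocks with $|d_\sigma|_\infty>\delta|a|$ is therefore at most $3/(\Lambda\delta^4)\le\delta$, and the model is $\delta$-flat. Parts I and III, with $\varepsilon\to0$, prove the sharpness claim of Theorem~\ref{thm:main}.

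\section{Conclusions}\label{sec:concl}

Under two-sided worst-case CVaR constraints at a level $p\le1/3$, and with only two noise moments known, a Kalman predictor with a constant gain needs steady-state bounds less than $13\%$ wider than those of the best nonlinear controller with the same cost budget. The exact worst-case factor is $\gamma(p)$, and guaranteeing a better constant is NP-hard. The sharp constants for transients from a nonzero mean and for unequal risk levels are not determined here.

\appendix

\section{Proofs of Theorem~\ref{thm:tv} and of Propositions~\ref{prop:coherent} and~\ref{prop:chance}}

A signal depends on finitely many coordinates of $\xi$. Laws on finitely many coordinates are extended by independent standard normal variables. The seed is always kept independent of the variables that we construct.

\subsection{Two preliminary results}

\begin{lemma}\label{lem:complete}
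Let $\QQ$ be a law on finitely many coordinates, with mean $m$ and second moment matrix $\Sigma$. Let $q\in(0,1)$ satisfy
\begin{equation}\label{eq:complete}
q\Sigma+\frac{q^2}{1-q}mm^T\preceq I .
\end{equation}
Then $q\QQ+(1-q)\QQ'\in\cP$ for some law $\QQ'$. If $q=p$, it follows that $\cR_p(z)\ge\E_\QQ z$. Condition \eqref{eq:complete} holds if $\Sigma\preceq f(q)^2I$, and also if $m=0$ and $q\Sigma\preceq I$.
\end{lemma}

\textbf{Proof.} Take $\QQ'$ Gaussian, with mean $-qm/(1-q)$ and with covariance equal to the slack in \eqref{eq:complete} divided by $1-q$. The mixture $\PP$ has zero mean and identity covariance. For $q=p$ and every $\beta$,
\[
\beta+p^{-1}\E_\PP(z-\beta)^+\ge\beta+\E_\QQ(z-\beta)=\E_\QQ z .
\]
The first sufficient condition follows from $mm^T\preceq\Sigma$, and the second is immediate.\hfill$\square$

From now on $g$ is a sequence of independent standard normal variables.

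\begin{lemma}\label{lem:lin}
Let $(S,T)$ be a pair of square-integrable random scalars, independent of $g$, with $\E\{ST\}=1$. Given a policy $\mu$, set
\[
a_z=\E\{T\,z^\mu(Sg)\,g\}.
\]
There are gains $K_t$ such that every regulator $\nu$ with these gains satisfies $\sd(z^\nu)\le|a_z|$ for all signals.
\end{lemma}

\textbf{Proof.} By Lemma~\ref{lem:complete} with small $q$, the variable $z^\mu(Sg)$ is square integrable. Hence $a_z$ is well defined, and it has finitely many nonzero entries.

We first construct a linear policy, using purified outputs \cite{BBN}. Let $\tilde x_{t+1}=A\tilde x_t+Bu_t$ with $\tilde x_0=\bar x_0$. The vector of the differences $y_k-C\tilde x_k$, $k<t$, equals $G_t\xi$ for a matrix $G_t$ that does not depend on the policy. It can be computed by the controller. Conversely, by induction on $t$, the input $u_t^\mu$ is a Borel function of $G_t\xi$ and of the seed.

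Set $U_t=\E\{T\,u_t^\mu(Sg)\,g^T\}$. The vector $(I-G_t^\dagger G_t)g$ is centered and independent of $G_tg$, $S$, $T$ and the seed. Therefore $U_t=U_tG_t^\dagger G_t$, and $u_t=U_t\xi$ is a causal output-feedback policy.

Under any policy,
\[
x_t=A^t\bar x_0+D_t\xi+\sum_{k<t}A^{t-1-k}Bu_k
\]
for a fixed matrix $D_t$. Since $\E\{T(A^t\bar x_0+D_tSg)g^T\}=D_t$, the linear policy gives $z-\E z=a_z^T\xi$ for every signal.

We now pass to the form \eqref{eq:reg} by a standard regression step; see \cite{KO} for the state-feedback case. Run the Kalman predictor along the linear policy. Let $Z_t$ be the covariance of $(\hat x_t,u_t)$, with blocks $X_t=\mathrm{Cov}(\hat x_t)$ and $Y_t=\mathrm{Cov}(u_t,\hat x_t)$. The prediction error and the innovation at time $t$ are uncorrelated with $G_t\xi$. Hence
\begin{equation}\label{eq:rec}
\mathrm{Cov}\begin{bmatrix}x_t\\u_t\end{bmatrix}=\diag(P_t,0)+Z_t,\qquad X_{t+1}=[A\ \ B]Z_t[A\ \ B]^T+N_t .
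\end{equation}
With $K_t=-Y_tX_t^\dagger$, the Schur complement gives
\begin{equation}\label{eq:schur}
\begin{bmatrix}I\\-K_t\end{bmatrix}X_t\begin{bmatrix}I\\-K_t\end{bmatrix}^T\preceq Z_t .
\end{equation}
A regulator with these gains has covariances $X_t'$ and $Z_t'$ that also satisfy \eqref{eq:rec}, with $X_0'=X_0=0$. If $X_t'\preceq X_t$, then $Z_t'\preceq Z_t$ by \eqref{eq:schur}, and so $X_{t+1}'\preceq X_{t+1}$. The claim follows by induction.\hfill$\square$

For a unit vector $\theta$, let $\eta$ have density $\sqrt{2\pi}\,(\theta^Tg)^+$ with respect to the law of $g$. Its component along $\theta$ has the Rayleigh distribution, and the other components are independent and standard normal. Thus
\begin{equation}\label{eq:eta}
\E\eta=\sqrt{\pi/2}\;\theta,\qquad\E\{\eta\eta^T\}=I+\theta\theta^T .
\end{equation}
By the symmetry of $g$, every function $\phi$ with $\E\phi(g)^2<\infty$ satisfies
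\begin{equation}\label{eq:bias}
\E\phi(\eta)-\E\phi(-\eta)=\sqrt{2\pi}\;\E\{\phi(g)\,\theta^Tg\}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:tv}}

Let $s=\sqrt{2/\pi}\,f/\gamma$. Since $\gamma^2<4/\pi$ and $f^2\ge2$, we have $s>1$. Let $\PP_0$ be the law under which $\xi=sg$ with probability $s^{-2}$, and $\xi=0$ otherwise. Then $\PP_0\in\cP$.

Apply Lemma~\ref{lem:lin} with $(S,T)=(s,1/s)$, and choose $\bar u_t=\E_{\PP_0}u_t^\mu$. By linearity of the plant, $\E z^\nu=\E_{\PP_0}z^\mu$. Moreover, $a_z=\E_{\PP_0}\{z^\mu\xi\}$. The constant $1$ and the coordinates of $\xi$ are orthonormal under $\PP_0$, so Bessel's inequality gives
\[
(\E_{\PP_0}z^\mu)^2+|a_z|^2\le\E_{\PP_0}(z^\mu)^2 .
\]
This proves \eqref{eq:moments}.

To prove \eqref{eq:width}, we may assume $a_z\ne0$. Take $\theta=a_z/|a_z|$. By \eqref{eq:eta}, for the laws of $\pm s\eta$ and $q=p$, the largest eigenvalue of the left side of \eqref{eq:complete} is
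\[
2ps^2+\frac{\pi p^2s^2}{2(1-p)}=\frac{\pi s^2\gamma^2}{2f^2}=1 .
\]
Lemma~\ref{lem:complete} and \eqref{eq:bias} therefore give
\[
2\Delta_p(z^\mu)\ge\E z^\mu(s\eta)-\E z^\mu(-s\eta)=\sqrt{2\pi}\,s\,|a_z|=\frac{2f}{\gamma}|a_z| .
\]
Since $\sd(z^\nu)\le|a_z|$, Proposition~\ref{prop:cantelli} completes the proof.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:coherent}}

Take $D$ with law in $\mathcal D$ and with standard deviation $\kappa'>0$, and set $\psi=(D-1)/\kappa'$. Apply Lemma~\ref{lem:lin} with $S=\psi/\sqrt2$ and $T=\sqrt2D/\kappa'$.

For a signal with $a_z\ne0$, take $\theta=a_z/|a_z|$ and $\eta$ independent of $D$. The vectors $\pm S\eta$ have zero mean and covariance $(I+\theta\theta^T)/2\preceq I$. By Lemma~\ref{lem:complete}, each can be modified on an independent event of arbitrarily small probability $\alpha$ so that its law lies in $\cP$. Second moments of $z^\mu$ are bounded over $\cP$, so by the Cauchy--Schwarz inequality this changes $\E\{Dz^\mu\}$ by $O(\sqrt\alpha)$.

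Letting $\alpha\to0$, and using \eqref{eq:bias} conditionally on $D$, we obtain
\[
\rho(z^\mu)+\rho(-z^\mu)\ge\E\{Dz^\mu(S\eta)\}-\E\{Dz^\mu(-S\eta)\}=\sqrt\pi\,\kappa'|a_z| .
\]
On the other hand, $\rho(z^\nu)+\rho(-z^\nu)\le2\kappa|a_z|$ by the Cauchy--Schwarz inequality. It remains to choose $\kappa'$ close enough to $\kappa$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:chance}}

Let $L=4\sqrt{\ln(10M)}$ and $s=f/L$. Apply Lemma~\ref{lem:lin} with $(S,T)=(s,1/s)$.

Suppose that the event $\mathcal B=\{z^\mu(sg)>z^{max}\}$ has probability $\alpha>0$. For every unit vector $\theta$ we have $\E e^{(\theta^Tg)^2/4}=\sqrt2$. Jensen's inequality then gives
\[
\E\{(\theta^Tg)^2\mid\mathcal B\}\le4\ln(\sqrt2/\alpha).
\]
If the right side were smaller than $L^2$, the law of $sg$ given $\mathcal B$ would have second moment matrix at most $f(q)^2I$ for some $q>p$. As $\mu$ is deterministic, Lemma~\ref{lem:complete} would contradict \eqref{eq:chance}. Hence $\alpha\le\sqrt2e^{-L^2/4}=\sqrt2(10M)^{-4}$. The same bound holds for the opposite constraint.

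Lemma~\ref{lem:complete} with $q=f^{-2}$ gives $\E z^\mu(sg)^2\le(Mz^{max})^2$. Split the expectation defining $a_z$ according to whether $|z^\mu|\le z^{max}$. By H\"older's inequality and $\E(\theta^Tg)^4=3$,
\[
s|a_z|\le z^{max}\Big(\sqrt{2/\pi}+M\big(6\sqrt2\,(10M)^{-4}\big)^{1/4}\Big)\le z^{max}.
\]
Thus $f\,\sd(z^\nu)\le Ls|a_z|\le Lz^{max}$.\hfill$\square$

\section{The stationary problem}

\subsection{Proof of Lemma~\ref{lem:sdp}}

Under a stationary regulator the means tend to zero and the covariances converge. In the limit, the prediction error has covariance $\bar P$ and is uncorrelated with $\hat x$. By Proposition~\ref{prop:cantelli}, a stationary regulator with $J\le\bar J$ therefore gives a feasible point of \eqref{eq:sdp} with $\tau=\lambda^2$.

Conversely, let $(\tau,Z)$ be feasible. Let $Y$ be the lower left block of $Z$, and set $K=-YX^\dagger$ and $A_K=A-BK$. By \eqref{eq:sdpa} and the analogue of \eqref{eq:schur}, we have $X\succeq A_KXA_K^T+\bar N$. Hence
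\[
X':=\sum_{k\ge0}A_K^k\bar N(A_K^T)^k\preceq X .
\]
It follows that $A_K$ is Schur stable on the smallest invariant subspace $\mathcal S$ containing the range of $\bar N$.

The pair induced by $(A_K,B)$ on the quotient by $\mathcal S$ is stabilizable. So there is $K'$, vanishing on $\mathcal S$, such that $\bar K=K+K'$ is stabilizing. Under this gain the stationary covariance of $\hat x$ is $X'$, whose range lies in $\mathcal S$. The stationary covariance of $(\hat x,u)$ is then
\[
\begin{bmatrix}I\\-K\end{bmatrix}X'\begin{bmatrix}I\\-K\end{bmatrix}^T\preceq Z .
\]
Consequently $\lambda\le\sqrt\tau$ and $J\le\bar J$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}

The first inequality in \eqref{eq:main} is trivial. For the second, let $\mu$ satisfy $J(\mu)\le\bar J$ and $\lambda(\mu)<\infty$. Let $Z_t$ be the covariance of $(\hat x_t,u_t)$ under the regulator of Theorem~\ref{thm:tv}, and let $X_t$ be its upper left block. By \eqref{eq:moments} and \eqref{eq:rec},
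\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\big(\tr(QP_t)+\tr(\diag(Q,R)Z_t)\big)\le\bar J .
\]
Since $Q\succ0$ and $R\succ0$, the averages $T^{-1}\sum_{t<T}Z_t$ are bounded. In particular $\liminf_T\tr X_T<\infty$. Choose a subsequence of horizons along which $X_T$ is bounded and the averages converge to a matrix $Z$.

Average the recursion in \eqref{eq:rec}. The boundary term $X_T/T$ vanishes in the limit, so $Z$ satisfies \eqref{eq:sdpa}. The cost constraint follows from the last display. By \eqref{eq:width}, the remaining constraints hold with $\tau=\gamma^2\lambda(\mu)^2$. Lemma~\ref{lem:sdp} gives $\lambda_{lin}\le\gamma\lambda(\mu)$, and \eqref{eq:main} follows.

Sharpness was deduced from Lemma~\ref{lem:plant} in Section~\ref{sec:block}.\hfill$\square$

\section{Proof of Lemma~\ref{lem:plant}}

For every $d\in\cH$, the dynamics \eqref{eq:plant} give
\begin{equation}\label{eq:pair}
\frac1{n_b}\sum_i\E_\chi\{(u_t)_{i,\chi}\,\chi^Td_i\}=\langle\Theta u_t,d\rangle=\langle x^b_t-x^c_{t+1},d\rangle .
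\end{equation}

\textbf{Part I.} For $t\ge2$ take $d=x^b_t=w_{t-2}$. Each $\chi^Td_i$ has zero mean and unit variance, and $\E\|d\|^2=1$. Taking expectations in \eqref{eq:pair} and using the Cauchy--Schwarz inequality,
\[
\max_{i,\chi}\sd\big((u_t)_{i,\chi}\big)\ge1-\big(\E\|x^c_{t+1}\|^2\big)^{1/2}.
\]
For a stationary regulator within the budget, the limit of the right side is at least $1-k_p\varepsilon$. Proposition~\ref{prop:cantelli} gives the claim.

\textbf{Part II.} Let $d^{(0)},d^{(1)},\dots$ be independent copies of the vector in the definition of integrality, each multiplied by an independent uniform sign. They lie in $\cH$ and have unit norm. Let $\QQ$ be the law with $w_t=fd^{(t)}$ and $v_t=0$. In the coordinates $\xi$, taken of least norm, it has zero mean and second moment matrix at most $f^2I$.

Consider a policy with $J\le\bar J$. Lemma~\ref{lem:complete}, applied on each finite horizon with $q=f^{-2}$, implies
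\begin{equation}\label{eq:smallres}
\liminf_{t\to\infty}\E_\QQ\|x^c_t\|^2\le f^2\bar J .
\end{equation}

Fix $t\ge2$, $i$ and $\chi$, and write $d=d^{(t-2)}$. The variable $\chi^Td_i$ is a uniform sign, independent of $dd^T$ and of the noise at other times. Conditioning on its value therefore leaves the second moment matrix of $\xi$ unchanged. Lemma~\ref{lem:complete}, applied to the two conditional laws with $q=p$, gives
\[
\Delta_p\big((u_t)_{i,\chi}\big)\ge\E_\QQ\{(u_t)_{i,\chi}\,\chi^Td_i\}.
\]
By \eqref{eq:pair} and $x^b_t=fd$, the average of the right side over $i$ and $\chi$ is at least $f-(\E_\QQ\|x^c_{t+1}\|^2)^{1/2}$. In view of \eqref{eq:smallres}, the policy has $\lambda\ge f(1-k_p\varepsilon)$.

\textbf{Part III.} We construct a memoryless nonlinear policy in three steps.

\emph{Step 1: a central limit estimate.} There is $\delta\in(0,\varepsilon]$, depending only on $\varepsilon$, with the following property. In any dimension, let $|\theta|=1$ and $|\theta|_\infty\le\delta$, and set $Y=\theta^T\chi$. Then, for all vectors $a$,
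\begin{equation}\label{eq:clt}
\begin{aligned}
\E_\chi|Y|&\ge(1-\varepsilon)\sqrt{2/\pi},\\
\E_\chi\{(a^T\chi)^2|Y|\}&\ge(1-\varepsilon)\sqrt{2/\pi}\,\big(|a|^2+(a^T\theta)^2\big).
\end{aligned}
\end{equation}

To prove this, let $\phi(y)=\sqrt{\alpha^2+y^2}-\alpha\le|y|$ with $\alpha>0$. Its first three derivatives are bounded. For $j\ne k$,
\[
\E_\chi\{\chi_j\chi_k\phi(Y)\}=\theta_j\theta_k\,\E\phi''(Y_{jk}),
\]
where $Y_{jk}$ is obtained from $Y$ by replacing $\chi_j$ and $\chi_k$ with independent variables uniform on $[-1,1]$. We have $|Y_{jk}-Y|\le4\delta$, $\sum_j|a_j\theta_j|\le|a|$ and $\sum_ja_j^2\theta_j^2\le\delta^2|a|^2$. Expanding the square gives
\begin{multline*}
\big|\E_\chi\{(a^T\chi)^2\phi(Y)\}-|a|^2\,\E\phi(Y)-(a^T\theta)^2\,\E\phi''(Y)\big|\\
\le\big(4\delta\sup|\phi'''|+\delta^2\sup|\phi''|\big)|a|^2 .
\end{multline*}
As $\delta\to0$, the central limit theorem shows that $\E\phi(Y)$ and $\E\phi''(Y)$ approach their standard normal values, uniformly in $\theta$ and in the dimension. Both of these values tend to $\sqrt{2/\pi}$ as $\alpha\to0$, since $\phi\to|\cdot|$ and $\phi''/2$ is an approximate identity. Choosing first $\alpha$ and then $\delta$ proves \eqref{eq:clt}.

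\emph{Step 2: allocation of the inputs.} Set
\[
\omega=\frac f\gamma,\qquad h(\tau)=\frac\omega2+\frac{\pi\tau^2}{8\omega}.
\]
For $d\in\cH$, let $\mathcal B(d)$ be the compact convex set of the arrays $r$ such that
\[
|r_{i,\chi}|\le h(\chi^Td_i),\qquad \E_\chi r_{i,\chi}^2\le9|d_i|^2\qquad\text{for all }i,\chi .
\]
We claim that, if the model is $\delta$-flat, some $r\in\mathcal B(d)$ satisfies
\begin{equation}\label{eq:alloc}
\|d-\Pi\Theta r\|\le\varepsilon(\omega+\|d\|).
\end{equation}
By the minimax theorem, it suffices to find, for each $\zeta\in\cH$ with $\|\zeta\|\le1$, an $r\in\mathcal B(d)$ with $\langle\zeta,d-\Theta r\rangle\le\varepsilon(\omega+\|d\|)$. We choose $r$ block by block, writing $\tau=\chi^Td_i$.

Suppose first that $|\zeta_i|_\infty>\delta|\zeta_i|$. Let $r_{i,\chi}$ be $\tau$ clipped to $[-h(\tau),h(\tau)]$. This choice is feasible, since $|r_{i,\chi}|\le|\tau|$. Because $|\tau|-h(\tau)\le(2/\pi-1/2)\omega<\omega$,
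\[
\zeta_i^T(d-\Theta r)_i=\E_\chi\{(\zeta_i^T\chi)(\tau-r_{i,\chi})\}\le\omega|\zeta_i| .
\]

Suppose next that $|\zeta_i|_\infty\le\delta|\zeta_i|$. If $\zeta_i^Td_i\le0$, take $r_{i,\chi}=0$. Otherwise set $\theta=\zeta_i/|\zeta_i|$, $m=\theta^Td_i>0$ and
\[
\Gamma=\sqrt{\frac2\pi}\Big(\frac\omega2+\frac{\pi(|d_i|^2+m^2)}{8\omega}\Big),\qquad
r_{i,\chi}=\frac m\Gamma\,h(\tau)\,\mathrm{sign}(\theta^T\chi).
\]
Since $|d_i|\ge m$, the arithmetic--geometric mean inequality gives $\Gamma\ge m$. Since $\E_\chi\tau^4\le3|d_i|^4$, we have $(\E_\chi h(\tau)^2)^{1/2}\le\sqrt{3\pi/2}\,\Gamma\le3\Gamma$. So this choice is feasible too. By \eqref{eq:clt}, $\E_\chi\{r_{i,\chi}\,\theta^T\chi\}\ge(1-\varepsilon)m$, and therefore
\[
\zeta_i^T(d-\Theta r)_i\le\varepsilon|\zeta_i||d_i| .
\]

Averaging over the blocks and using \eqref{eq:flat} gives $\langle\zeta,d-\Theta r\rangle\le\omega\delta+\varepsilon\|d\|$. This proves the claim.

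The pairs $(d,r)$ with $r\in\mathcal B(d)$ that satisfy \eqref{eq:alloc} form a closed set with nonempty compact convex sections. The element $r(d)$ of least norm in each section is therefore a Borel function of $d$.

\emph{Step 3: the policy.} Let $\vartheta=p/\gamma^2$. By \eqref{eq:gamma},
\begin{equation}\label{eq:theta}
\vartheta=p\omega^2/f^2,\qquad1-\vartheta=4p\omega^2/\pi .
\end{equation}
Set $u_0=0$. For $t\ge1$ let $d=\Pi y_{t-1}=x^b_t+\Pi v_{t-1}$, and apply
\[
(u_t)_{i,\chi}=\vartheta\tau+(1-\vartheta)\,r_{i,\chi}(d),\qquad\tau=\chi^Td_i .
\]
Under every law in $\cP$ we have $\E\tau=0$, $\E\tau^2\le1+\varepsilon^2$, $\E\|v_{t-1}\|^2\le\varepsilon^2$ and $\E\|d\|^2\le2$. By \eqref{eq:theta},
\[
\pm(u_t)_{i,\chi}\le\pm\vartheta\tau+(1-\vartheta)h(\tau)=\beta+\frac{p\omega}2\Big(\tau\pm\frac\omega{f^2}\Big)^2,
\qquad\beta=\frac{2p\omega^3}\pi-\frac{p\omega^3}{2f^4}.
\]
Use this $\beta$ in \eqref{eq:risk}. Since $1-p=pf^2$, and again by \eqref{eq:theta},
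\begin{align*}
\cR_p\big(\pm(u_t)_{i,\chi}\big)&\le\beta+\frac\omega2\Big(1+\varepsilon^2+\frac{\omega^2}{f^4}\Big)\\
&=\frac\omega2\Big(1+\varepsilon^2+\frac{4p\omega^2}\pi+\frac{p\omega^2}{f^2}\Big)=\omega\Big(1+\frac{\varepsilon^2}2\Big).
\end{align*}

It remains to check the budget. We have $\|u_t\|\le3\|d\|$ and
\[
x^c_{t+1}=(1-\vartheta)\big(d-\Pi\Theta r(d)\big)-\Pi v_{t-1}.
\]
By \eqref{eq:alloc} and $\omega\le f$, it follows that $(\E\|x^c_{t+1}\|^2)^{1/2}\le\varepsilon(f+3)$. The expected stage cost is thus at most $\varepsilon^2((f+3)^2+20)\le\bar J$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:hard}}

Choose a rational $\varepsilon$ with $\gamma'(1+\varepsilon^2/2)<\gamma(1-k_p\varepsilon)$, and take $\delta$ from Lemma~\ref{lem:plant}. By Parts II and III of that lemma, a number $\hat\lambda$ as in the theorem distinguishes integral models from $\delta$-flat ones. For bounded block sizes, the plant \eqref{eq:plant} is constructed in polynomial time. It is therefore enough to prove the following result.

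\begin{lemma}\label{lem:hard}
For every $\delta\in(0,1)$ there is $\Lambda$ such that it is NP-hard to distinguish integral block models from $\delta$-flat block models with block sizes at most $\Lambda$.
\end{lemma}

Two published theorems are used.
\begin{itemize}
\item[-] \emph{Gap 3-coloring} \cite{Petrank}. For some $\delta_0>0$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a fraction $\delta_0$ of the edges monochromatic.
\item[-] \emph{Parallel repetition} \cite{Raz}. If a two-prover one-round game has value at most $1-\delta_1<1$, its $r$-fold parallel repetition has value at most $\alpha^r$. Here $\alpha<1$ depends only on $\delta_1$ and on the sizes of the answer sets.
\end{itemize}

\subsection{A constraint system with computable pair distributions}

Start from a simple graph with arbitrarily oriented edges. Each vertex $a$ has three variables $s_{a,1},s_{a,2},s_{a,3}\in\mathbb F_3$, whose sum is called the color of $a$. Each edge $(a,b)$ has its own variables
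\begin{gather*}
\sigma_k\in\{\pm1\}\quad(k=1,2,3),\qquad
e_{k,j}\in\mathbb F_3\quad(k=1,2;\ j=1,2,3),\\
c_{k,j}\in\mathbb F_3\quad(k=1,2,3;\ j=1,2),
\end{gather*}
and nine constraints over $\mathbb F_3$, indexed by a row $k$ and a column $j$:
\begin{equation}\label{eq:grid}
e_{k,j}=\sigma_ke_{k-1,j}+c_{k,j}-c_{k,j-1},\qquad k,j\in\{1,2,3\}.
\end{equation}
Here $e_{0,j}=s_{a,j}-s_{b,j}$, $(e_{3,1},e_{3,2},e_{3,3})=(1,0,0)$ and $c_{k,0}=c_{k,3}=0$. Each constraint involves at most six variables.

Write $E_k=\sum_je_{k,j}$. Row $k$ can be solved for $c_{k,1}$ and $c_{k,2}$ if and only if $E_k=\sigma_kE_{k-1}$, and the solution is then unique. Now $E_0$ is the difference of the two colors and $E_3=1$. Given the vertex variables, the nine constraints thus have no solution if the colors agree. They have exactly $4\cdot9\cdot9$ solutions if the colors differ. In the negative case of gap 3-coloring, every assignment therefore violates at least a fraction $\delta_0/9$ of the constraints.

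Given a proper coloring, consider a uniformly random solution with these colors. We claim that \emph{the joint law of the variables in any two constraints does not depend on the coloring}.

The number of solutions per edge is constant. Hence the restriction of the random solution to the subgraph formed by the one or two edges concerned is again uniform. Choose a row $k^*$ and a column $j^*$ used by neither constraint. Given two proper colorings of this subgraph, transform a solution for the first into a solution for the second as follows.
\begin{itemize}
\item[-] Change each $s_{a,j^*}$ so as to obtain the new color of $a$.
\item[-] On each edge, recompute $e_{k,j^*}$ from \eqref{eq:grid}, successively for $1\le k<k^*$.
\item[-] The new $E_{k^*-1}$ and the unchanged $E_{k^*}$ are both nonzero. Choose the unique $\sigma_{k^*}$, $c_{k^*,1}$, $c_{k^*,2}$ that satisfy row $k^*$.
\end{itemize}
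Later rows are unaffected. Exchanging the two colorings gives the inverse map, so this is a bijection. It changes no variable of the two chosen constraints, which proves the claim.

The joint law can therefore be computed by enumeration from any proper coloring of a graph with at most two edges. This computation makes sense whether or not the whole graph is 3-colorable.

\subsection{The block model}

A \emph{label} of a constraint $\mathsf C$ is a satisfying assignment of its variables. There are at most $729$ labels. Let $W_0$ be the matrix indexed by pairs $(\mathsf C,\ell)$ whose entries are the joint probabilities just computed. Its diagonal blocks are diagonal and have unit trace.

Let $\cH_0$ be the space of the vectors $\zeta$ with the following consistency property. For each variable and each value, the sum of $\zeta_{\mathsf C}(\ell)$ over the labels giving that value to the variable is the same for all constraints $\mathsf C$ that contain it.

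If the graph is 3-colorable, let $d$ be the indicator vector of the labels of the random solution. Then $d\in\cH_0$ and $W_0=\E\{dd^T\}$. So if $W_0$ is not positive semidefinite, or its range is not in $\cH_0$, the graph is not 3-colorable. In that case we output the flat model \eqref{eq:hadamard}.

Otherwise, for a constant $M$ chosen below, we output
\[
\cH=\cH_0^{\otimes M},\qquad W=W_0^{\otimes M}.
\]
The blocks are indexed by $M$-tuples of constraints, and their coordinates by $M$-tuples of labels. This is a block model of polynomial size, with block sizes at most $729^M$. If the graph is 3-colorable, the tensor product of $M$ independent copies of $d$ shows that the model is integral.

\subsection{Flatness in the negative case}

This part follows the smooth label cover argument of \cite{Khot,GRSW,BRS}. We give it in full.

In the basic game, one prover receives a uniform constraint and returns a label. The other receives a uniform variable of that constraint and returns a value. They win if the answers agree. In the negative case the value of this game is at most $1-\delta_0/54$. Fix $r$ such that its $r$-fold repetition has value smaller than $2^{-16}\delta^{10}$.

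Consider now a second game. The first prover receives a uniform block index $i=(\mathsf C_1,\dots,\mathsf C_M)$. A uniform set of $r$ positions is chosen, and in each of them the constraint is replaced by a uniform one of its variables. The resulting tuple $q$ is sent to the second prover. They win if the second answer is the restriction $\pi_{iq}(\ell)$ of the first answer $\ell$.

Conditioning on the chosen positions and on the constraints elsewhere shows that this game also has value smaller than $2^{-16}\delta^{10}$. We use three further facts.
\begin{itemize}
\item[-] Each fiber of $\pi_{iq}$ has at most $n_r=729^r$ elements.
\item[-] Given $i$, two distinct labels have the same image with probability at most $r/M$. Indeed, a position in which they differ must be among those chosen.
\item[-] For $\zeta\in\cH$, the sums $\zeta_q(k)=\sum_{\ell:\pi_{iq}(\ell)=k}\zeta_i(\ell)$ depend on $q$ and not on $i$. This holds for tensor products of vectors of $\cH_0$, and hence by linearity.
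\end{itemize}

Set $b=\delta^2/4$ and $K=4/\delta$, and fix an integer $M\ge2r(4n_rK/b)^4$. Suppose that \eqref{eq:flat} fails for some $\zeta\in\cH$ with $\|\zeta\|\le1$. Let $\mathcal G$ be the set of blocks with
\[
|\zeta_i|_\infty>\delta|\zeta_i|,\qquad\delta/4\le|\zeta_i|\le K .
\]
The blocks with $|\zeta_i|<\delta/4$ contribute at most $\delta/4$ to \eqref{eq:flat}, and so do those with $|\zeta_i|>K$. By the Cauchy--Schwarz inequality, $\mathcal G$ thus contains at least a fraction $\delta^2/4$ of the blocks. Every $i\in\mathcal G$ has $|\zeta_i|_\infty\ge b$.

Call $(i,q)$ \emph{good} if $i\in\mathcal G$ and $\pi_{iq}$ is injective on the labels with $|\zeta_i(\ell)|\ge b/(4n_r)$. There are at most $(4n_rK/b)^2$ such labels. By a union bound and the choice of $M$, the pair is good with probability at least $\delta^2/8$. In a good pair, each fiber contains at most one such label, and the other labels of the fiber contribute at most $b/4$ in absolute value.

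The provers play as follows. The first returns a label $\ell$ maximizing $|\zeta_i(\ell)|$. The second draws $i'$ from the conditional law of the block index given $q$. It picks $\ell'$ uniformly among the labels with $|\zeta_{i'}(\ell')|\ge b/2$, or arbitrarily if there are none, and returns $\pi_{i'q}(\ell')$.

By Jensen's inequality, $(i,q)$ and $(i',q)$ are both good with probability at least $\delta^4/64$. In that event $|\zeta_q(\pi_{iq}(\ell))|\ge3b/4$. The corresponding fiber in block $i'$ must then contain a label with $|\zeta_{i'}(\ell')|\ge b/2$. The second prover chooses among at most $4K^2/b^2=2^{10}\delta^{-6}$ labels.

The provers therefore win with probability at least $2^{-16}\delta^{10}$, which is a contradiction. The model is $\delta$-flat. This proves Lemma~\ref{lem:hard} and Theorem~\ref{thm:hard}.\hfill$\square$

\begin{thebibliography}{99}

\bibitem{BBN} A. Ben-Tal, S. Boyd, and A. Nemirovski. Extending scope of robust optimization: comprehensive robust counterparts of uncertain problems. \emph{Mathematical Programming}, 107, 2006.

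\bibitem{BG} D. Bertsimas and V. Goyal. On the power and limitations of affine policies in two-stage adaptive optimization. \emph{Mathematical Programming}, 134, 2012.

\bibitem{BIP} D. Bertsimas, D. A. Iancu, and P. A. Parrilo. Optimality of affine policies in multistage robust optimization. \emph{Mathematics of Operations Research}, 35, 2010.

\bibitem{Booton} R. C. Booton. Nonlinear control systems with random inputs. \emph{IRE Transactions on Circuit Theory}, 1, 1954.

\bibitem{BRS} J. Bri\"et, O. Regev, and R. Saket. Tight hardness of the non-commutative Grothendieck problem. \emph{Theory of Computing}, 13, 2017. arXiv:1412.4413.

\bibitem{DFKNS} C. Dwork, U. Feige, J. Kilian, M. Naor, and S. Safra. Low communication 2-prover zero-knowledge proofs for NP. In \emph{CRYPTO}, 1992.

\bibitem{FGMS} M. Farina, L. Giulioni, L. Magni, and R. Scattolini. An MPC approach to output-feedback control of stochastic linear discrete-time systems. arXiv preprint, 2014.

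\bibitem{Gattami} A. Gattami. Generalized linear quadratic control. \emph{IEEE Transactions on Automatic Control}, 55, 2010.

\bibitem{GRSW} V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. In \emph{SODA}, 2012.

\bibitem{Khot} S. Khot. Hardness results for coloring 3-colorable 3-uniform hypergraphs. In \emph{FOCS}, 2002.

\bibitem{KO} N. Kumagai and K. Oguri. On the optimality of Markovian policies for chance-constrained covariance steering. arXiv:2608.22589, 2026.

\bibitem{Li} J. Y.-M. Li. Closed-form solutions for worst-case law invariant risk measures with application to robust portfolio optimization. \emph{Operations Research}, 66, 2018.

\bibitem{MP} K. Murthy and D. Padmanabhan. Optimality of affine policies in distributionally robust constrained linear control. arXiv:2612.05120, 2026.

\bibitem{NS} A. Nemirovski and A. Shapiro. Convex approximations of chance constrained programs. \emph{SIAM Journal on Optimization}, 17, 2006.

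\bibitem{NKLF} J. Nyl\"of, D. Kuhn, J. Lygeros, and G. Ferrari-Trecate. Optimality of affine policies in distributionally robust linear-quadratic control with temporally correlated noise. arXiv:2609.27653, 2026.

\bibitem{Petrank} E. Petrank. The hardness of approximation: gap location. \emph{Computational Complexity}, 4, 1994.

\bibitem{Raz} R. Raz. A parallel repetition theorem. \emph{SIAM Journal on Computing}, 27, 1998.

\bibitem{Rietz} R. E. Rietz. A proof of the Grothendieck inequality. \emph{Israel Journal of Mathematics}, 19, 1974.

\bibitem{RU} R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. \emph{Journal of Risk}, 2, 2000.

\bibitem{TIKK} B. Ta\c{s}kesen, D. A. Iancu, \c{C}. Ko\c{c}yi\u{g}it, and D. Kuhn. Optimality of linear policies in distributionally robust linear quadratic control. arXiv:2508.11858, 2025.

\bibitem{VKGM} B. P. G. Van Parys, D. Kuhn, P. J. Goulart, and M. Morari. Distributionally robust control of constrained stochastic systems. \emph{IEEE Transactions on Automatic Control}, 61, 2016.

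\bibitem{ZKR} S. Zymler, D. Kuhn, and B. Rustem. Distributionally robust joint chance constraints with second-order moment information. \emph{Mathematical Programming}, 137, 2013.

\end{thebibliography}
\end{document}
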